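# On the diameter of a class of mixed-integer hulls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the diameter of the graph of the convex hull of a mixed-integer set in $\mathbb{R}^n$, defined by a rational system whose matrix has full column rank. If the matrix is totally unimodular with at most two nonzero entries per row, we show that the diameter is $O(n^2\log n)$ for every right-hand side and every choice of the integer variables. This is optimal up to the logarithmic factor. For an integer matrix with subdeterminants bounded by $\Delta$ and $k\ge1$ integer variables, we obtain the bound $O(\sqrt{k}\,n^2\Delta^3\log(n\Delta))$. For an arbitrary matrix and a single integer variable, we bound the diameter by a polynomial in the number of constraints and in the diameters of the linear relaxation and of its integer slices.

*Keywords:* mixed-integer programming, diameter of polyhedra, network-flow matrices.

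## 1 Introduction

Conforti et al. [6] introduced the class $\mathcal{X}$ of mixed-integer sets $X=\{x\in\mathbb{R}^n: Ax\le b,\ x_i\in\mathbb{Z}\text{ for }i\in I\}$ in which $A$ is totally unimodular and has at most two nonzero entries per row. They gave an extended formulation for $\mathrm{conv}(X)$. For $|I|=1$, Di Summa [9] described $\mathrm{conv}(X)$ in the original variables by inequalities associated with the cycles of a graph. Recently Zambelli [18] showed that one can optimize over any set in $\mathcal{X}$ in strongly polynomial time. In this note we turn from the facets of $\mathrm{conv}(X)$ to its edges, and ask whether any two vertices are joined by a short path.

For the linear relaxation the answer is known. Balinski [1] settled the case of dual transportation polyhedra, and Borgwardt et al. [5] gave a bound cubic in $n$ for dual network polyhedra. Dyer and Frieze [10] proved a polynomial bound for all totally unimodular matrices. For integer matrices with subdeterminants at most $\Delta$ in absolute value, Bonifas et al. [4] obtained $O(n^4\Delta^2\log(n\Delta))$, and Dadush and Hähnle [8] improved this to $O(n^3\Delta^2\log(n\Delta))$; see also [2].

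These results do not apply to $\mathrm{conv}(X)$, even when $|I|=1$. The analyses in [4, 8] need wide normal cones, whereas the coefficient of the integer variable in a cycle inequality of [9] can have any rational fractional part. For instance, if $0<\varepsilon<1$, the convex hull of $\{x\in\mathbb{R}\times\mathbb{Z}: x_1\ge0,\ x_1+x_2\ge\varepsilon\}$ has the adjacent facets $x_1\ge0$ and $x_1+\varepsilon x_2\ge\varepsilon$, which are almost parallel for small $\varepsilon$. The argument of Kleinschmidt and Onn [14] for lattice polytopes does not apply either, as the continuous variables can move by arbitrarily small amounts and the integer variables have arbitrary range. Moreover, for general matrices one integer variable can already create exponentially many facets [12]. To the best of our knowledge, no polynomial bound on the diameter of $\mathrm{conv}(X)$ was known for the sets of [9].

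We prove a nearly optimal bound for the whole class $\mathcal{X}$, and a polynomial bound for all mixed-integer sets with polynomially bounded subdeterminants. We also show that, for arbitrary rational matrices, a single integer variable can increase the worst-case diameter only polynomially. These results concern the existence of short paths. We do not claim that the paths are monotone or efficiently computable.

The results are stated in Section 2 and proven in Sections 3 and 4. For the basic facts on polyhedra that we use, see [17].

## 2 The diameter

Let $A$ be a rational $m\times n$ matrix of rank $n$, let $b\in\mathbb{Q}^m$, and let $I\subseteq\{1,\dots,n\}$ with $k:=|I|\ge1$. Define
$$P:=\{x\in\mathbb{R}^n: Ax\le b\},\qquad X:=\{x\in P: x_i\in\mathbb{Z}\text{ for } i\in I\},\qquad Q:=\mathrm{conv}(X).$$
We assume that $X\neq\emptyset$. By Meyer's theorem [15], $Q$ is a pointed polyhedron with the same recession cone as $P$. The *graph* of a pointed polyhedron consists of its vertices and bounded edges. We write $\mathrm{diam}$ for the diameter of this graph, and $\mathrm{dist}$ for the distance in the graph of $Q$.

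Suppose first that $X\in\mathcal{X}$. By a result of [11] (see [6, 9]), after multiplying some columns by $-1$ and deleting zero rows, every inequality has the form
$$x_u-x_v\le b_i,\qquad u,v\in\{0,\dots,n\},\quad x_0:=0. \tag{1}$$
These operations do not change $\mathrm{diam}(Q)$. Let $\mathcal{G}$ be the graph with nodes $0,\dots,n$ and an edge $uv$ for each inequality (1).

**Theorem 1** *If $A$ is totally unimodular with at most two nonzero entries per row, then*
$$\mathrm{diam}(Q)\le 136\,n^2\ln(3n).$$

Only the logarithm and the constant can be improved, as the following dual transportation polyhedron shows (cf. [1]). Let $p+q=n+1$, and let $P$ be defined by $u_i+v_j\ge ij$ for $1\le i\le p$ and $1\le j\le q$, with $u_1:=0$. This polyhedron is integral, so $Q=P$ for every $I$.

Two pairs $(i,j),(i',j')$ that are tight at the same point satisfy $(i-i')(j-j')\ge0$. Hence the tight pairs of a vertex form a monotone lattice path from $(1,1)$ to $(p,q)$. Adjacent vertices give paths that differ in one pair, so the sum of the first indices along the path changes by one. The two extreme paths occur, at the vertices $u_i=(i-1)q,\ v_j=j$ and $u_i=i-1,\ v_j=p(j-1)+1$. Their sums differ by $(p-1)(q-1)$. For a suitable $p$ we thus have $\mathrm{diam}(Q)\ge\lfloor (n-1)^2/4\rfloor$.

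The proof of Theorem 1 uses the graph $\mathcal{G}$ in one step only. Without it we obtain the following.

**Theorem 2** *If $A$ is an integer matrix whose square subdeterminants are at most $\Delta$ in absolute value, then*
$$\mathrm{diam}(Q)\le 106\,\sqrt{k}\;n^2\Delta^3\ln(3n\Delta).$$

In particular, the mixed-integer hull of any totally unimodular system of rank $n$ has diameter $O(n^{5/2}\log n)$. This includes mixed-integer network flows, for which deciding feasibility is NP-complete [6].

With a single integer variable, no assumption on the entries of $A$ is needed to compare $Q$ with continuous polyhedra. For $t\in\mathbb{R}$, let $P_t:=\{x\in P: x_n=t\}$.

**Theorem 3** *Let $I=\{n\}$. Let $D:=\mathrm{diam}(P)$, and let $D'$ be the largest diameter of a nonempty slice $P_t$ with $t\in\mathbb{Z}$. Then*
$$\mathrm{diam}(Q)\le (D+1)(2mD'+2)+1 .$$

Let $H$ be the largest diameter of a pointed rational polyhedron with at most $n$ variables and $m$ inequalities. Theorem 3 gives $\mathrm{diam}(Q)\le 2m(H+1)^2+1$. Conversely, after scaling, every pointed rational polyhedron is its own mixed-integer hull. So the polynomial Hirsch conjecture (see [16]) for rational polyhedra is equivalent to its version for hulls with one integer variable, where $m$ counts the inequalities of the *relaxation*. With two integer variables there is no bound in terms of $m$ and $n$, because two inequalities in the plane can have an integer hull with arbitrarily many vertices [13].

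## 3 Proof of Theorems 1 and 2

In this section $A$ and $\Delta$ are as in Theorem 2, with $\Delta$ an integer and $\Delta=1$ in the case of Theorem 1. We may assume $n\ge2$.

We follow the optimal vertex as a random objective function moves along a segment, as in [3, 8]. The width of the normal cones is used twice in [8]: to count the steps, and to start the walk. For the first purpose we use instead a convex function of the slacks (Lemmas 4–7). For the second we move the objective in the integer coordinates only (Lemma 8).

Let $a_1,\dots,a_m$ be the rows of $A$, and let $s_i(x):=b_i-a_ix$. A *basis* is a set of $n$ indices of linearly independent rows. The objectives that are bounded above on $Q$ form the full-dimensional cone $\Sigma:=\mathrm{cone}(a_1,\dots,a_m)$. We use the dual pair of norms
$$\|y\|:=\|Ay\|_\infty,\qquad \|c\|_*:=\max\{cy:\|y\|\le1\}.$$
Note that $\|a_i\|_*\le1$ for all $i$.

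Let $\bar A$ be obtained from $A$ by appending an identity matrix. Let $R$ be a nonsingular $n\times n$ submatrix of $\bar A$. By Cramer's rule,
$$1\le|\det R|\le\Delta,\quad\text{and } |\det R|\,\bar AR^{-1}\text{ has integer entries of absolute value at most }\Delta. \tag{2}$$
In particular, for every basis $B$,
$$\|y\|\le\Delta\sum_{i\in B}|a_iy|,\qquad\text{and}\qquad c=\sum_{i\in B}\eta_ia_i\ \text{ implies }\ |\eta_i|\le\Delta\|c\|_*\ \text{ for } i\in B. \tag{3}$$

**Lemma 4** *For every vertex $x$ of $Q$ there is a basis $B=B_0\cup B_1$, with $|B_0|=n-k$ and $|B_1|=k$, such that:*

(i) *the rows in $B_0$ are tight at $x$, and together with the unit vectors indexed by $I$ they form a nonsingular matrix;*

(ii) *$B$ maximizes $\sum_{i\in B}h(s_i(x))$ over all bases, for every nonincreasing function $h$;*

(iii) *$s_i(x)<\Delta$ for all $i\in B$.*

*Proof.* The point $x$ is a vertex of $\{p\in P:p_I=x_I\}\subseteq X$, so a set $B_0$ as in (i) exists. Extend it to a basis by the greedy algorithm, scanning the rows in order of nondecreasing slack. This gives (ii).

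For (iii), it suffices to show that the rows with slack less than $\Delta$ have rank $n$. If not, extend a maximal independent subset of them to a nonsingular submatrix $R$ of $A$. By (2), some column of $|\det R|\,R^{-1}$ is a nonzero integer vector $g$ with $\|g\|\le\Delta$ that is orthogonal to all these rows. Then $x\pm g\in X$, a contradiction. □

We fix such a basis for every vertex $x$, and write $B(x),B_0(x),B_1(x)$ when the vertex is not clear from the context. Let $\delta$ be the absolute value of the determinant in (i). By (2), $1\le\delta\le\Delta$, and for $l\in B_1$ we can write
$$a_l=\tilde a_l+\sum_{i\in B_0}\alpha_{li}a_i,\qquad |\alpha_{li}|\le\Delta/\delta, \tag{4}$$
where $\delta\tilde a_l$ is an integer vector supported on $I$. The $k$ vectors $\tilde a_l$ are linearly independent. For $y\in\mathbb{R}^n$, define
$$\gamma_x(y):=\Delta\sum_{i\in B_0}|a_iy|+\sum_{l\in B_1}\min\{(a_ly)^2,\ \Delta|a_ly|\}.$$
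This function is quadratic in the small values $a_ly$, so it does not dominate a norm. The next lemma shows that it does on the vectors that are integral on $I$.

**Lemma 5** *Let $\kappa:=4$ if the system has the form* (1)*, and $\kappa:=3\sqrt{k}\,\Delta^2$ otherwise. Then $\|y\|\le\kappa\,\gamma_x(y)$ for every vertex $x$ of $Q$ and every $y$ with $y_I\in\mathbb{Z}^I$.*

*Proof.* Write $t_i:=a_iy$, $\sigma:=\sum_{i\in B_0}|t_i|$ and $\gamma:=\gamma_x(y)$.

We start with the general case. If $y_I=0$, apply (2) to the matrix in Lemma 4(i). This gives $\|y\|\le\Delta\sigma\le\gamma$.

If $y_I\ne0$, then $\delta\tilde a_ly$ is a nonzero integer for some $l\in B_1$, and (4) gives $1\le\Delta|t_l|+\Delta\sigma$. One of the last two terms is at least $1/2$, so $\gamma\ge1/(4\Delta^2)$, that is, $\sqrt\gamma\le2\Delta\gamma$. Apply the Cauchy–Schwarz inequality to the indices $l\in B_1$ with $|t_l|<\Delta$. We get
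$$\sum_{i\in B}|t_i|\le\gamma/\Delta+\sqrt{k\gamma}\le\big(1/\Delta+2\sqrt k\,\Delta\big)\gamma,$$
and the claim follows from (3).

Now assume that the system has the form (1), so that $\Delta=1$, and set $y_0:=0$. The basis $B$ is a spanning tree of $\mathcal{G}$. By Lemma 4(i), $B_0$ becomes a spanning tree when the nodes in $I\cup\{0\}$ are identified. Thus each component of the spanning forest $B_0$ contains exactly one node of $I\cup\{0\}$, which we call its root.

Take two nodes $u,v$. The path from $u$ to $v$ in $B$ passes through *distinct* components $C_0,\dots,C_r$ of $B_0$, by means of edges $l_1,\dots,l_r\in B_1$. Let $\sigma_j$ be the sum of $|t_i|$ over the edges of $C_j$, and let $z_j\in\mathbb{Z}$ be the value of $y$ at the root of $C_j$. On $C_j$ the values of $y$ differ from $z_j$ by at most $\sigma_j$. Hence $|z_j-z_{j-1}|\le|t_{l_j}|+\sigma_{j-1}+\sigma_j$. We claim that
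$$|z_j-z_{j-1}|\le4\min\{t_{l_j}^2,|t_{l_j}|\}+2(\sigma_{j-1}+\sigma_j). \tag{5}$$
This is clear if $|z_j-z_{j-1}|\le2(\sigma_{j-1}+\sigma_j)$. Otherwise $|t_{l_j}|\ge|z_j-z_{j-1}|/2\ge1/2$, so the minimum in (5) is at least $|t_{l_j}|/2\ge|z_j-z_{j-1}|/4$.

Summing (5) over $j$, we obtain
$$|y_u-y_v|\le\sigma_0+\sigma_r+\sum_{j=1}^r|z_j-z_{j-1}|\le4\sigma+4\sum_{l\in B_1}\min\{t_l^2,|t_l|\}=4\gamma .$$
As $u$ and $v$ are arbitrary, $\|y\|\le4\gamma$. □

**Lemma 6** *Let $L:=\frac52\kappa n\Delta$. One can assign to every vertex $x$ of $Q$ a vector $\varphi(x)\in\Sigma$ with $\|\varphi(x)\|_*\le L$, in such a way that for all vertices $x,x'$*
$$\big(\varphi(x')-\varphi(x)\big)(x'-x)\ge\|x'-x\|. \tag{6}$$

*Proof.* Let $h(s):=\max\{2\Delta-s,0\}^2$, which is convex and nonincreasing. For $0\le s<\Delta$ and $s'\ge0$ we have
$$h(s')-h(s)-2(2\Delta-s)(s-s')\ge\min\{(s-s')^2,\ \Delta|s-s'|\}. \tag{7}$$
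Indeed, the left-hand side is convex in $s'$ and equals $(s-s')^2$ on $[0,s+\Delta]$. By convexity it is at least $\Delta(s'-s)$ for $s'>s+\Delta$.

Let $f(x)$ be the maximum of $\sum_{i\in B}h(s_i(x))$ over all bases $B$. At a vertex $x$ this maximum is attained by $B(x)$. Define
$$\varphi_0(x):=\sum_{i\in B(x)}2\big(2\Delta-s_i(x)\big)a_i+\Delta\sum_{i\in B_0(x)}a_i .$$
By Lemma 4(iii), $\varphi_0(x)\in\Sigma$ and $\|\varphi_0(x)\|_*\le5n\Delta$.

Let $y:=x'-x$, so that $a_iy=s_i(x)-s_i(x')$. For $i\in B_0(x)$ we have $a_iy+|a_iy|=0$. Together with (7), this gives
$$f(x')\ge\sum_{i\in B(x)}h(s_i(x'))\ge f(x)+\varphi_0(x)y+\gamma_x(y).$$
Exchange $x$ and $x'$ and add the two inequalities. By Lemma 5,
$$\big(\varphi_0(x')-\varphi_0(x)\big)y\ge\gamma_x(y)+\gamma_{x'}(-y)\ge2\|y\|/\kappa .$$
So $\varphi:=\frac\kappa2\varphi_0$ has the required properties. □

In the next lemma, the exponential perturbation and the counting of crossings by surface integrals are taken from [8]. The difference is that (6) replaces the assumption on the width of the normal cones.

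**Lemma 7** *Let $c,c'\in\Sigma$ with $\|c\|_*,\|c'\|_*\le1$, and let $T>0$. There is a vector $z$ with $\|z\|_*\le2n$ such that $z+Tc$ and $z+Tc'$ have unique maximizers over $Q$, and these are at distance at most $4nL\ln(1+T)$.*

*Proof.* For a vertex $x$, let $N(x)$ be the cone of the objectives maximized over $Q$ at $x$. These cones are full-dimensional and subdivide $\Sigma$. For adjacent vertices $x,x'$, call $W:=N(x)\cap N(x')$ a *wall*. The outer Euclidean unit normal $\nu_W$ of $N(x)$ along $W$ is a positive multiple of $x'-x$. The facets of $N(x)$ that are not walls lie in the boundary of $\Sigma$.

Let $\Sigma^\circ$ be the interior of $\Sigma$, and set
$$K:=\int_\Sigma e^{-\|z\|_*}dz,\qquad \psi(z):=(1+\|z\|_*)e^{-\|z\|_*}.$$
Integration along rays gives $\int_\Sigma\|z\|_*e^{-\|z\|_*}dz=nK$. We first show that for every $w\in\Sigma$,
$$\sum_W\|\nu_W\|\int_{(W-w)\cap\Sigma^\circ}\psi\ \le\ nLK, \tag{8}$$
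where the integrals are taken with respect to $(n-1)$-dimensional measure.

Since $w+\Sigma^\circ\subseteq\Sigma^\circ$, the polyhedra $R_x:=(N(x)-w)\cap\Sigma$ subdivide $\Sigma$, and inside $\Sigma^\circ$ they are separated by the translated walls. The function $\psi$ is continuous, piecewise smooth and exponentially decaying. Apply the divergence theorem to the field $\psi\,\varphi(x)$ on each full-dimensional $R_x$, and sum over $x$.

The boundary of $\Sigma$ contributes a nonpositive amount, because $\varphi(x)\in\Sigma$. The wall between $N(x)$ and $N(x')$ contributes the integral of $\psi\cdot(\varphi(x)-\varphi(x'))\nu_W$, and this integrand is at most $-\|\nu_W\|\psi$ by (6). So the left-hand side of (8) is at most
$$-\sum_x\int_{R_x}\varphi(x)\cdot\nabla\psi\ \le\ L\int_\Sigma\|z\|_*e^{-\|z\|_*}dz=nLK .$$
This proves (8).

Now let $Z$ be a random vector in $\Sigma$ with density $e^{-\|z\|_*}/K$. The probability that the segment $[Z,Z+Tc]$ meets a wall $W$ is
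$$\frac1K\int_0^T\left(\int_{(W-tc)\cap\Sigma^\circ}|c\nu_W|\,e^{-\|z\|_*}\right)dt .$$
We have $|c\nu_W|\le\|\nu_W\|$. For $z\in W-tc$ we also have $t|c\nu_W|=|z\nu_W|\le\|z\|_*\|\nu_W\|$. Adding these two inequalities gives
$$|c\nu_W|\,e^{-\|z\|_*}\le\frac{\|\nu_W\|\,\psi(z)}{1+t}.$$
By (8) with $w=tc$, the expected number of walls met by the segment is at most $nL\ln(1+T)$. The same holds for $[Z,Z+Tc']$.

Almost surely, the two segments lie in $\Sigma^\circ$, their endpoints lie on no wall, and they meet no face of dimension at most $n-2$ of any cone $N(x)$. In that case the maximizers along the two segments form a walk in the graph of $Q$, with one edge for each crossing of a wall. Its expected length is at most $2nL\ln(1+T)$.

Since $\|Z\|_*$ has mean $n$, the event $\|Z\|_*\le2n$ has probability at least $1/2$. Conditioned on this event, the expected length is at most $4nL\ln(1+T)$, and the lemma follows. □

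Lemma 7 controls the objective only up to a perturbation, and the normal cone of a given vertex may be too thin to absorb it. The last lemma overcomes this. It counts steps by the increase of an integer-valued function, as in [14].

**Lemma 8** *Let $x$ be a vertex of $Q$, and let*
$$c=\sum_{i\in B_0}\lambda_ia_i+\sum_{l\in B_1}\mu_la_l,\qquad\text{where } \lambda_i\ge4k\Delta\ \text{ and }\ 1\le\mu_l\le2 .$$
*Then some vertex maximizing $c$ over $Q$ is at distance at most $8k^2\Delta^2$ from $x$.*

*Proof.* We use the following observation.

> Let $d$ be an integer vector supported on $I$, let $\tau\ge0$, and let $w,\,w+\tau d\in\Sigma$. If a vertex $p$ maximizes $w$, then some vertex $p'$ maximizing $w+\tau d$ satisfies $\mathrm{dist}(p,p')\le d(p'-p)$.

To see this, let $t$ be the largest number in $[0,\tau]$ for which the current vertex maximizes $w+td$. If $t<\tau$, some edge leaving this vertex has a direction $r$ with $(w+td)r=0$ and $dr>0$. The edge is bounded, because $w+\tau d\in\Sigma$. Its other endpoint also maximizes $w+td$, and there the value of $d$ is larger by at least one. Repeating this step proves the observation.

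For $\mu'\in[0,2]^{B_1}$, define
$$c(\mu'):=c-\sum_{l\in B_1}(\mu_l-\mu'_l)\tilde a_l=\sum_{i\in B_0}\lambda'_ia_i+\sum_{l\in B_1}\mu'_la_l .$$
By (4), $\lambda'_i\ge\lambda_i-2k\Delta\ge2k\Delta$. So $c(\mu')\in\Sigma$, and $x$ maximizes $c(\mathbf 0)$.

Suppose that $\mu'\in[1,2]^{B_1}$ and that $p$ maximizes $c(\mu')$ over $Q$. Comparing $p$ with $x$ and using Lemma 4(iii), we find
$$2k\Delta\sum_{i\in B_0}s_i(p)+\sum_{l\in B_1}s_l(p)\le\sum_{l\in B_1}\mu'_ls_l(x)\le2k\Delta .$$
Hence $p$ belongs to the set
$$S:=\Big\{p\in P:\ \sum_{i\in B_0}s_i(p)\le1,\ \ \sum_{l\in B_1}s_l(p)\le2k\Delta\Big\},$$
which also contains $x$. By (4), each function $\delta\tilde a_l$ varies on $S$ by at most $2k\Delta\delta+2\Delta\le4k\Delta^2$.

First move $\mu'$ from $\mathbf 0$ to $\mathbf 1$. By the observation with $d=\delta\sum_l\tilde a_l$, this takes at most $4k^2\Delta^2$ edges. Then raise the coordinates of $\mu'$ from $1$ to $\mu_l$, one at a time. By the observation with $d=\delta\tilde a_l$, each of these $k$ moves takes at most $4k\Delta^2$ edges. The final vertex maximizes $c(\mu)=c$. □

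We can now prove the first two theorems.

*Proof of Theorems 1 and 2.* Let $x,x'$ be vertices of $Q$. Define
$$w:=(4k\Delta+1)\sum_{i\in B_0(x)}a_i+\frac32\sum_{l\in B_1(x)}a_l,$$
and define $w'$ from $x'$ in the same way. Both vectors lie in $\Sigma$ and have dual norm at most $\omega:=5n^2\Delta$.

Apply Lemma 7 with $c=w/\omega$, $c'=w'/\omega$ and $T=4n\Delta\omega=20n^3\Delta^2$, and let $\eta:=\omega z/T$. Then $\|\eta\|_*\le1/(2\Delta)$. The objectives $w+\eta$ and $w'+\eta$ have unique maximizers $p$ and $p'$, and
$$\mathrm{dist}(p,p')\le4nL\ln(1+T)\le30\,\kappa n^2\Delta\ln(3n\Delta).$$

By (3), the coefficients of $\eta$ in any basis are at most $1/2$ in absolute value. So Lemma 8 applies to $x$ and $w+\eta$, and also to $x'$ and $w'+\eta$. Therefore
$$\mathrm{dist}(x,x')\le16k^2\Delta^2+30\,\kappa n^2\Delta\ln(3n\Delta).$$
Theorem 1 follows with $\kappa=4$ and $\Delta=1$. Theorem 2 follows with $\kappa\le3\sqrt k\,\Delta^2$, a value for which the first part of the proof of Lemma 5 applies to every matrix. □

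## 4 Proof of Theorem 3

Now $A$ is any rational matrix of rank $n$, and $I=\{n\}$. A *slice vertex* is a vertex of some $P_t$ with $t\in\mathbb{Z}$. Every vertex of $Q$ is a slice vertex, and every slice vertex lies in a face of $P$ of dimension at most one.

For a slice vertex $p$, let $\hat p$ be a vertex of the smallest face of $Q$ containing $p$. Then every face of $Q$ that contains $p$ also contains $\hat p$. In particular, $\hat p=p$ if $p$ is a vertex of $Q$. Note also that if $F$ is a face of $P$, then $F\cap Q$ is a (possibly empty) face of $Q$.

**Lemma 9** *Let $p$ be a vertex of $P_t$, where $t\in\mathbb{Z}$.*

(i) *If $q$ is a slice vertex and $p,q$ lie in a face of $P$ of dimension at most one, then $\mathrm{dist}(\hat p,\hat q)\le1$.*

(ii) *If $q$ is a vertex of $P_t$, then $\mathrm{dist}(\hat p,\hat q)\le2mD'$.*

(iii) *If $t'=t\pm1$ and $P_{t'}\ne\emptyset$, then $\mathrm{dist}(\hat p,\hat q)\le1$ for some vertex $q$ of $P_{t'}$.*

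*Proof.* (i) The vertices $\hat p$ and $\hat q$ lie in a face of $Q$ of dimension at most one.

(ii) It suffices to prove the bound $2m$ when $p$ and $q$ are adjacent in $P_t$. In this case they lie in a face $F$ of $P$ of dimension one or two. Every vertex of $F\cap Q$ lies on an edge of $F$, bounded or not. There are at most $m$ such edges, and each contains at most two vertices of $Q$. So the graph of $F\cap Q$, which is connected and contains $\hat p$ and $\hat q$, has at most $2m$ vertices.

(iii) The objectives uniquely maximized over $P_t$ at $p$ form a nonempty open set. They are bounded on every nonempty slice, since all nonempty slices have the same recession cone. Choose such an objective $c$ that also has a unique maximizer $q$ over $P_{t'}$.

The function $g(s):=\max\{cx:x\in P_s\}$ is concave on its domain. Let $\lambda$ be the slope of its chord between $t$ and $t'$. Over the integers, $g(s)-\lambda s$ attains its maximum at both $t$ and $t'$. Hence the face $F$ of $Q$ on which $cx-\lambda x_n$ is maximized satisfies $F\cap P_t=\{p\}$ and $F\cap P_{t'}=\{q\}$.

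Let $r$ be any other point of $F\cap X$. Then $r_n$ lies outside the interval between $t$ and $t'$. So either the segment $[p,r]$ meets $P_{t'}$, necessarily in $q$, or the segment $[q,r]$ meets $P_t$, necessarily in $p$. In both cases $r$ lies on the line through $p$ and $q$. Thus $F=\mathrm{conv}(F\cap X)$ is one-dimensional, and it contains $\hat p$ and $\hat q$. □

*Proof of Theorem 3.* Let $x,x'$ be vertices of $Q$. Join each of them to a vertex of the smallest face of $P$ containing it, and join these two vertices by a shortest path in the graph of $P$. This gives a polygonal curve from $x$ to $x'$ with at most $D+2$ segments, each contained in a face of $P$ of dimension at most one.

Let $S_1,\dots,S_r$ be the segments that meet $X$, in the order in which they are traversed. Let $p_j$ and $q_j$ be the first and the last point of $X$ on $S_j$, so that $p_1=x$ and $q_r=x'$. These points are slice vertices. Indeed, if the last coordinate is not constant on $S_j$, each of them is the intersection of an edge of $P$ with a transversal hyperplane $x_n=t$. If it is constant, they are the endpoints of $S_j$, which are vertices of $P$ or of $Q$.

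By Lemma 9(i), $\mathrm{dist}(\hat p_j,\hat q_j)\le1$. The curve has no point of $X$ strictly between $q_j$ and $p_{j+1}$, so the last coordinates of these two points differ by at most one. By Lemma 9(ii)–(iii), $\mathrm{dist}(\hat q_j,\hat p_{j+1})\le2mD'+1$. Since $r\le D+2$,
$$\mathrm{dist}(x,x')\le r+(r-1)(2mD'+1)\le(D+1)(2mD'+2)+1 .$$
□
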